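\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\dtv}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\quant}{\mathsf{Q}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\bw}{\bar{w}}
\newcommand{\gap}{\textnormal{Coverage gap}}

\title{A Sharp Second-Order Bound on the Coverage Gap\\ of Nonexchangeable Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barber, Cand\`es, Ramdas and Tibshirani bound the coverage lost by weighted full conformal prediction by an average of total variation distances, one for each training point. Their bound allows no cancellation between training points that deviate from the test point in opposite directions. We show that this cancellation does occur, for every symmetric algorithm and with no stability or density assumptions. For independent data, the loss of coverage is at most $M+V+4V^2$ plus a multiple of the largest normalized weight. Here $M$ is the distance from the test distribution to the weighted \emph{mixture} of the training distributions, and $V$ is the weighted mean \emph{squared} distance between two training distributions. A loss of $M+V$ can be attained in the limit, so both leading constants are optimal. A version of the bound holds for arbitrary joint distributions, and follows from an inequality that contains the original theorem as a special case. Under smooth spatial drift with bandwidth $b$, the guarantee improves from $O(b)$ to $O(b^2)$. For nonsymmetric algorithms, we show that the original swap step admits no such bound, and that a chain of swaps restores it.
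\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk} turns any regression algorithm into a method for building prediction sets. Given training points $Z_i=(X_i,Y_i)$, $i\in[n]$, and a test feature $X_{n+1}$, it returns a set $\Ch_n(X_{n+1})$ that contains $Y_{n+1}$ with probability at least $1-\alpha$ when the $n+1$ points are exchangeable. For other data, the quantity to control is
\[
\gap=(1-\alpha)-\PP{Y_{n+1}\in\Ch_n(X_{n+1})}.
\]
\citet{bcrt} introduced a weighted version of the method and bounded its coverage gap for every data distribution and every algorithm. For independent points $Z_i\sim P_i$ and normalized weights $\tw_i$, their main theorem gives
\begin{equation}\label{eq:oldind}
\gap\le 2\sum_{i=1}^n\tw_i\,\dtv(P_i,P_{n+1}).
\end{equation}

\subsection{Beyond first order}

Suppose that we predict at one location from measurements taken within distance $b$ of it, and that the distribution varies smoothly in space. The right side of \eqref{eq:oldind} is then of order $b$. However, the deviations on opposite sides of the test location have opposite signs, and the \emph{average} of the training distributions is within $O(b^2)$ of $P_{n+1}$. Which of these two scales governs coverage?

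For a pre-fitted model, one expects the average to matter, because the weighted empirical distribution of the residuals concentrates around its mean. That reasoning is unavailable for full conformal prediction, where every residual may depend on all the data in an arbitrary way. In fact the conclusion is false there: coverage can be lost even when $P_{n+1}$ equals the average exactly, however large $n$ is. This paper determines how much can be lost.

\subsection{Our contributions}

Let $\bw_1,\dots,\bw_n$ be the training weights, rescaled to sum to one. For independent data, define
\begin{equation}\label{eq:MV}
M=\dtv\Big(P_{n+1},\sum_{i=1}^n\bw_iP_i\Big),\qquad
V=\sum_{i,j=1}^n\bw_i\bw_j\,\dtv(P_i,P_j)^2 .
\end{equation}
For the method of \citet{bcrt}, run without modification and with any symmetric algorithm, we prove that
\begin{equation}\label{eq:headline}
\gap\le M+V+4V^2+O(\tw_{n+1}).
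\end{equation}
Compared with \eqref{eq:oldind}, the average has moved inside the distance, the factor $2$ has become $1$, and the individual distances enter only through their squares. The same bound applies to overcoverage when residuals are distinct (Theorem~\ref{thm:sharp}). The gap can tend to $M+V$ (Theorem~\ref{thm:lower}). Thus, if the training distributions are within $\eps$ of one another, \eqref{eq:headline} identifies the limiting worst case up to $O(\eps^4)$.

We also give results that need no independence. Theorem~\ref{thm:pair} holds for every distribution and every algorithm, and one of its special cases is the main theorem of \citet{bcrt}. From it we derive an explicit second-order bound for arbitrary joint distributions (Theorem~\ref{thm:main}). For independent data and unweighted full conformal prediction, this bound is simply $M+2V$, for every $n$.

Finally, we treat nonsymmetric algorithms. With the original swap step, their coverage gap can be of first order even when $M=0$. We propose a different randomization, which is valid under exchangeability and has a second-order guarantee for every algorithm (Theorem~\ref{thm:chain}).

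\section{Background and related work}

Throughout, $\alpha\in(0,1)$, the features lie in a standard Borel space, and algorithms are deterministic and measurable. We use absolute residuals, but the proofs of our guarantees apply to any nonconformity score.

\paragraph{Nonexchangeable full conformal prediction.}
Fix weights $w_1,\dots,w_n\in[0,1]$ with sum $W>0$, and put
\[
\bw_i=\frac{w_i}{W},\qquad \tw_i=\frac{w_i}{W+1}\quad(i\in[n]),\qquad \tw_{n+1}=\frac1{W+1}.
\]
An algorithm $\alg$ maps a sequence of data points to a function $\muh$. It may use the position, or \emph{slot}, of each point, for instance through fixed tags. It is \emph{symmetric} if its output does not depend on the order of the points. For $z=(z_1,\dots,z_{n+1})$, let $R(z)$ be the vector of residuals $|y_l-\muh(x_l)|$, where $\muh=\alg(z)$. Let $z^k$ be $z$ with entries $k$ and $n+1$ exchanged, and write $Z=(Z_1,\dots,Z_{n+1})$.

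The method draws $K\sim\sum_{k=1}^{n+1}\tw_k\delta_k$ independently of the data. For each candidate $y$, it appends $(X_{n+1},y)$ to the training data, exchanges entries $K$ and $n+1$, and runs $\alg$. If $R_i^y$ is the resulting residual of the $i$th data point, numbered as before the exchange, then
\begin{equation}\label{eq:method}
\Ch_n(X_{n+1})=\Big\{y:\ R^y_{n+1}\le\quant_{1-\alpha}\Big(\sum_{i=1}^{n+1}\tw_i\delta_{R^y_i}\Big)\Big\},
\end{equation}
where $\quant_{1-\alpha}$ is the smallest $(1-\alpha)$-quantile. The swap has no effect if $\alg$ is symmetric. Split conformal prediction is the case where $\alg$ returns a pre-fitted model.

\paragraph{Existing guarantees.}
With no assumption on the data or the algorithm, Theorem~2 of \citet{bcrt} states that
\begin{equation}\label{eq:old}
\gap\le\sum_{i=1}^n\tw_i\,\dtv\big(R(Z),R(Z^i)\big),
\end{equation}
and their Lemma~1 yields \eqref{eq:oldind}. When residuals are distinct, their Theorem~3 bounds overcoverage by the right side of \eqref{eq:old} plus $\tw_{n+1}$. See also \citet[Chapter 7]{abb}.

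\paragraph{Further related work.}
\citet{bt} place \eqref{eq:old} in a framework where one reveals partial information about the data and pays a total variation distance for misspecifying the rest. Our Theorem~\ref{thm:pair} is in that spirit, and its proof adapts the counting argument of \citet{bcrt}. The new element is the choice of what to hide, which makes the first-order terms cancel. Randomization by non-uniform permutations is studied by \citet{rbct}.

Mixtures have appeared before for pre-fitted scores. \citet{lu} and \citet{bb} prove coverage when the test point comes from a mixture of groups, and we borrow their view of the test point as an extra draw from a randomly chosen source. \citet{oliveira} and \citet{bp} improve on \eqref{eq:old} for split conformal prediction under mixing. For scores fitted on the calibration data, \citet{tbcr} and \citet{prinster} correct for a known shift, \citet{lrc} handle drift for stable algorithms, and \citet{clb} give a total variation drift bound for a sequential method. We know of no earlier bound for arbitrary symmetric algorithms that is quadratic in the total variation distances.

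Outside conformal prediction, it is classical that first-order terms cancel when an unordered heterogeneous sample is compared with an i.i.d.\ sample from the average distribution \citep{ehm,roos,hnw}. That comparison cannot give our results: in the example of Section~\ref{sec:pflower} with equal weights, the distance between the two samples tends to one while $V$ stays small. We also use the resampling of a random coordinate that is familiar from Stein's method \citep{stein}.

\section{Theory}

\subsection{Lower bounds on coverage}

The bound \eqref{eq:old} measures how well the swap can be detected by an observer who is told which index was swapped. We tell the observer only that it is one of two indices. For a sequence $r=(r_1,\dots,r_{n+1})$ and $i,j\in[n]$, possibly equal, define
\[
H_{ij}(r)=\Big(\{i,j\},\ \ r_i,\ \ (r_l)_{l\in[n]\setminus\{i,j\}},\ \ \textnormal{the multiset of all entries of }r\Big).
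\]
This record includes the value $r_i$, but does not say which element of the set $\{i,j\}$ is $i$.

\begin{theorem}[Paired swap bound]\label{thm:pair}
Let the distribution of $Z$ and the algorithm be arbitrary. Draw $I\sim\bw$ independently of $Z$. Let $J\in[n]$ be any random index, which may depend on $(Z,I)$, such that $|\tw_I-\tw_J|\le\eta$ almost surely for a constant $\eta$. Then the method \eqref{eq:method} satisfies
\[
\gap\le\eta+(1-\tw_{n+1})\,\dtv\big(H_{IJ}(R(Z)),\,H_{IJ}(R(Z^I))\big).
\]
\end{theorem}

Taking $J=I$ and $\eta=0$ gives exactly \eqref{eq:old}. The gain comes from taking $J$ to be the training index that the test point imitates. To state the outcome, let $P_{i\mid-A}$ be the conditional law of $Z_i$ given $(Z_l)_{l\in[n]\setminus A}$, and let $P_{ij\mid-A}$ be that of $(Z_i,Z_j)$. Define
\begin{align*}
M&=\E\Big[\dtv\Big(\textnormal{Law}(Z_{n+1}\mid Z_1,\dots,Z_n),\ \sum_{j=1}^n\bw_jP_{j\mid-j}\Big)\Big],\\
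V&=\sum_{i\ne j}\bw_i\bw_j\,\E\big[\dtv(P_{i\mid-ij},P_{j\mid-ij})^2\big],\\
D&=\sum_{i\ne j}\bw_i\bw_j\,\E\big[\dtv(P_{ij\mid-ij},\,P_{i\mid-ij}\otimes P_{j\mid-ij})\big].
\end{align*}
For independent data, $M$ and $V$ agree with \eqref{eq:MV}, and $D=0$. Also let
\[
\eta_w=\max\{|\tw_i-\tw_j|:\ i,j\in[n],\ w_i>0,\ w_j>0\}.
\]
This is at most $\tw_{n+1}$. It is zero for the unweighted method, and for any weights in $\{0,1\}$.

\begin{theorem}[Second-order bound]\label{thm:main}
For any distribution of $Z$ and any symmetric algorithm, the method \eqref{eq:method} satisfies
\[
\PP{Y_{n+1}\in\Ch_n(X_{n+1})}\ge1-\alpha-M-2V-4D-\eta_w .
\]
\end{theorem}

\subsection{Sharp constants and upper bounds on coverage}

For independent data, the coefficient of $V$ can be reduced to one, and the bound holds in both directions.

\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that, for independent $Z_1,\dots,Z_{n+1}$ and any symmetric algorithm, the method \eqref{eq:method} satisfies
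\[
\gap\le M+V+4V^2+C\tw_{n+1}.
\]
If the entries of $R(Z)$ are almost surely distinct, the same bound holds for the absolute value of the coverage gap.
\end{theorem}

The next result shows that neither leading coefficient can be lowered, and that symmetry cannot be dropped.

\begin{theorem}\label{thm:lower}
Fix $d\ge0$ and $\eps>0$ with $\alpha+d+\eps<1$, and any sequence of weight vectors with $\tw_{n+1}\to0$ as $n\to\infty$. For each $n$ there are independent data with $M=d$ and $\dtv(P_i,P_j)=\eps$ for all distinct $i,j\in[n]$, so that $V\le\eps^2$, for which the method \eqref{eq:method} behaves as follows.
\begin{enumerate}
\item[(a)] For some symmetric algorithm, $\liminf_n\gap\ge d+\eps^2$.
\item[(b)] If $d=0$, then for some nonsymmetric algorithm, $\liminf_n\gap\ge(2-\alpha)\eps-\eps^2$.
\end{enumerate}
\end{theorem}

\subsection{Remarks on the theorems}

\paragraph{Comparison with the earlier bound.}
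For independent data, write $e_i=\dtv(P_i,P_{n+1})$. Convexity and the triangle inequality give
\begin{equation}\label{eq:compare}
M\le\sum_i\bw_ie_i,\qquad V\le4\sum_i\bw_ie_i^2 .
\end{equation}
If every $e_i$ is at most $e$, Theorem~\ref{thm:main} therefore bounds the gap by $(1+8e)\sum_i\bw_ie_i+\eta_w$. For mild drift, this halves the leading constant in \eqref{eq:oldind} even when nothing cancels.

The explicit bounds are not always smaller than \eqref{eq:old}. The latter can be better when some distances are large, when all distances are below $\eta_w$, or when the residuals drift much less than the data. Theorem~\ref{thm:pair}, optimized over $J$, is never worse than \eqref{eq:old}.

\paragraph{Dependent data.}
The term $D$ involves only the conditional dependence between two \emph{randomly chosen} training points. If the training data form a Markov random field of maximum degree $k$, then only neighboring pairs contribute, and $D\le k\max_i\bw_i$. If the data are independent given a latent process, we can apply the theorems conditionally on that process, with $D=0$, and then take expectations.

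\paragraph{Local fitting.}
The proofs use symmetry only among the test point and the points of positive weight. The algorithm may discard the remaining points or use them in any other way.

\subsection{Examples}

\paragraph{Smooth spatial drift.}
Suppose that independent points are observed at locations $L_i\in\R^p$, with $L_{n+1}=0$. Let the density $f_s$ at location $s$ satisfy $\|f_s-f_0-s^\top g\|_1\le c\|s\|^2$, for some integrable vector-valued $g$. Take $w_i=\One{\|L_i\|\le b}$ with $b\le1$, and suppose that $\sum_i\bw_iL_i=0$, as on a regular grid. The linear term drops out of the mixture, so $M=O(b^2)$. Also $V=O(b^2)$ and $\eta_w=0$. For every symmetric algorithm, Theorem~\ref{thm:main} gives
\[
\gap=O(b^2),
\]
whereas \eqref{eq:oldind} gives $O(b)$.

Suppose also that the window contains of order $nb^p$ points and that residuals are distinct. Theorem~\ref{thm:sharp} bounds the two-sided error by $O(b^2+1/(nb^p))$, which is $O(n^{-2/(p+2)})$ for the best $b$. The earlier bounds give $O(b+1/(nb^p))$, which at best is of order $n^{-1/(p+1)}$.

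\paragraph{Pooled populations.}
Suppose that each of $n$ sites contributes one independent point, that any two sites are within $\eps$ in total variation, and that the test point is a new draw from a uniformly chosen site. Then $M=0$, so ordinary full conformal prediction has coverage at least $1-\alpha-2\eps^2$. At $\eps=0.05$ the loss is at most $0.005$, while \eqref{eq:oldind} can be close to $0.1$.

\paragraph{Two earlier examples.}
\citet{bcrt} consider $e_i\le\eps(n+1-i)$ with $w_i=\rho^{n+1-i}$, and bound the gap by $2x$, where $x=\eps/(1-\rho)$. The moments of the geometric distribution and \eqref{eq:compare} give $M\le x$ and $V\le8x^2$, so the gap is at most $x+16x^2+\tw_{n+1}$.

They also consider independent responses $Y_i\sim\textnormal{Bernoulli}(0.5+(-1)^i\eps)$ with unit weights, and obtain $4\eps$. For even $n$, and i.i.d.\ features independent of the responses, we have $M=\eps$ and $V=2\eps^2$. The gap is thus at most $\eps+4\eps^2$.

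\subsection{Extension to nonsymmetric algorithms}

After a single swap, the test point sits in a slot where it does not belong, and an algorithm that knows the order can notice this. We remedy this by displacing several points and calibrating on those alone.

Fix $m\ge2$, no larger than the number of positive training weights. Draw a tuple of distinct indices $(I_1,\dots,I_m)$ from $[n]$ with probability proportional to $\prod_a\bw_{I_a}$, independently of the data. For each candidate $y$, modify the training sequence as follows:
\begin{itemize}
\item put $(X_{n+1},y)$ in slot $I_1$;
\item put $Z_{I_a}$ in slot $I_{a+1}$ for each $a<m$, and discard $Z_{I_m}$.
\end{itemize}
The other $n-m$ points stay in place. Run $\alg$ on this sequence of length $n$, let $r_a^y$ be the residual in slot $I_a$, and return
\begin{equation}\label{eq:chain}
\Ch_n(X_{n+1})=\Big\{y:\ r_1^y\le\quant_{1-\alpha}\Big(\frac1m\sum_{a=1}^m\delta_{r_a^y}\Big)\Big\}.
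\end{equation}
Like \eqref{eq:method}, this requires one fit for each $y$.

\begin{theorem}\label{thm:chain}
Let $\alg$ be any algorithm. For exchangeable data, the method \eqref{eq:chain} has coverage at least $1-\alpha$. For independent data, with $u=\max_i\bw_i$, it satisfies
\[
\gap\le M+2V+\frac1m+7mu .
\]
\end{theorem}

With $m$ of order $u^{-1/2}$, the last two terms are $O(\sqrt u)$. The price is that the quantile is estimated from only $m$ residuals.

\section{Proofs}

\subsection{Background: why the first-order term cancels}

We use three elementary facts. First, if $F$ is a finitely supported distribution, then
\begin{equation}\label{eq:quant}
x>\quant_{1-\alpha}(F)\iff F([x,\infty))\le\alpha .
\end{equation}
Second, for finitely many weights $v_k\ge0$ and real numbers $r_k$, and any $s\ge0$,
\begin{equation}\label{eq:count}
\sum_kv_k\One{\textstyle\sum_lv_l\One{r_l\ge r_k}\le s}\le s
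\end{equation}
\citep{harrison}. Indeed, among the indices $k$ counted on the left, take one with the smallest $r_k$. Its inner sum includes all of them and is at most $s$.

Third, for a finite signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the mass of its positive part, so that $\|P-Q\|=\dtv(P,Q)$. Taking the product with a probability measure preserves this norm. For two such measures $\mu,\nu$ and bounded $f$, the Jordan decomposition gives
\begin{equation}\label{eq:tensor}
\Big|\int f\,d\mu\Big|\le\|\mu\|\,(\sup f-\inf f),\qquad\|\mu\otimes\nu\|=2\|\mu\|\|\nu\| .
\end{equation}
A measure written as an argument of a function means that we integrate that argument against it. For independent data we write $\eps_{ij}=\dtv(P_i,P_j)$ and $\bar P=\sum_i\bw_iP_i$.

The cancellation is easiest to see in a slightly modified problem. Take independent data with $P_{n+1}=\bar P$, equal weights and a symmetric algorithm. Delete one training point at random before running full conformal prediction. Call a point \emph{rejected} if its residual exceeds the $(1-\alpha)$-quantile of all $n$ residuals.

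For $i\ne j$, let $f_{ij}(x;y)=f_{ji}(x;y)$ be the probability that $x$ is rejected in the data set formed by $x$, $y$ and $(Z_l)_{l\in[n]\setminus\{i,j\}}$. If we delete point $j$ and draw the test point from $P_i$, it is rejected with probability $f_{ij}(P_i;P_i)$. In the original training set, point $i$ is rejected with probability $f_{ij}(P_i;P_j)$, and these probabilities average to at most $\alpha$ over $i$. For $i=j$ the two experiments have the same law. Pairing $(i,j)$ with $(j,i)$, we obtain
\[
\gap\le\frac1{n^2}\sum_{i\ne j}f_{ij}(P_i;P_i-P_j)
=\frac1{2n^2}\sum_{i\ne j}f_{ij}(P_i-P_j;P_i-P_j)\le V
\]
by \eqref{eq:tensor}. The proofs below carry out this pairing with no deletion and with unequal weights.

\subsection{Proof of Theorem~\ref{thm:pair}}

For $r\in\R^{n+1}$, $k\in[n+1]$ and $i,j\in[n]$, define
\begin{align*}
T_k(r)&=\sum_{l=1}^{n+1}\tw_l\One{r_l\ge r_k},\\
S_{ij}(r)&=\tw_{n+1}+\sum_{l\in[n]\setminus\{i,j\}}\tw_l\One{r_l\ge r_i}
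+\min\{\tw_i,\tw_j\}\sum_{l\in\{j,n+1\}\setminus\{i\}}\One{r_l\ge r_i}.
\end{align*}
The quantity $S_{ij}$ has three properties.

(i) It can be computed from $H_{ij}(r)$. The coefficient of the last sum depends only on the set $\{i,j\}$, and the entries in that sum are found by removing the other recorded entries from the multiset.

(ii) If $K=i\le n$ and coverage fails, then $S_{ij}(R(Z^i))\le\alpha$ for every $j$. To see this, let $r=R(Z^i)$. The test point has residual $r_i$, and training point $i$ has residual $r_{n+1}$. By \eqref{eq:quant}, failure means that $S_{ii}(r)\le\alpha$, and $S_{ij}(r)\le S_{ii}(r)$ term by term.

(iii) We have $T_i(r)\le S_{ij}(r)+|\tw_i-\tw_j|$. Indeed, put $c=\min\{\tw_i,\tw_j\}\le\tw_{n+1}$. Then
\begin{align*}
T_i(r)-S_{ij}(r)&=\tw_i-\tw_{n+1}+(\tw_{n+1}-c)\One{r_{n+1}\ge r_i}+(\tw_j-c)\One{r_j\ge r_i}\\
&\le\tw_i+\tw_j-2c=|\tw_i-\tw_j| .
\end{align*}

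If $K=n+1$, failure means that $T_{n+1}(R(Z))\le\alpha$. Given $K\le n$, the pair $(Z,K)$ has the law of $(Z,I)$. Let $\tau$ be the total variation distance in the theorem. Applying (ii), then (i), then (iii), the probability of failure is at most
\begin{align*}
&\tw_{n+1}\PP{T_{n+1}(R(Z))\le\alpha}+(1-\tw_{n+1})\PP{S_{IJ}(R(Z^I))\le\alpha}\\
&\quad\le\tw_{n+1}\PP{T_{n+1}(R(Z))\le\alpha}+(1-\tw_{n+1})\big(\PP{S_{IJ}(R(Z))\le\alpha}+\tau\big)\\
&\quad\le\E\Big[\sum_{k=1}^{n+1}\tw_k\One{T_k(R(Z))\le\alpha+\eta}\Big]+(1-\tw_{n+1})\tau .
\end{align*}
The last step also uses the independence of $I$ and $Z$, and $(1-\tw_{n+1})\bw_i=\tw_i$. By \eqref{eq:count}, the expectation is at most $\alpha+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Draw $I,J\sim\bw$ independently of each other and of the training data. Replace the test point by a fresh draw from $P_{J\mid-J}$. This changes the law of $Z$ by $M$ in total variation, so it changes the coverage by at most $M$. From now on $Z$ denotes the modified data. It is independent of $I$, and $|\tw_I-\tw_J|\le\eta_w$.

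For a symmetric algorithm, $H_{ij}(z)$ determines the fitted model and hence determines $H_{ij}(R(z))$. By Theorem~\ref{thm:pair}, it suffices to prove that
\begin{equation}\label{eq:toshow}
\dtv\big(H_{IJ}(Z),H_{IJ}(Z^I)\big)\le2V+4D .
\end{equation}
The two records share the set $\{I,J\}$ and the training points outside it. We condition on these and bound the conditional distance. If $I=J$, then $Z_I$ and $Z_{n+1}$ are conditionally i.i.d., and the distance is zero.

Now let $\{I,J\}=\{i,j\}$ with $i\ne j$. The two orders of $(I,J)$ are equally likely. Write
\[
p=P_{i\mid-ij},\qquad q=P_{j\mid-ij},\qquad\Delta=p-q,\qquad\kappa=\dtv(P_{ij\mid-ij},p\otimes q).
\]
What remains of each record is one distinguished point and an unordered pair. These are $(Z_I;\{Z_J,Z_{n+1}\})$ for $H_{IJ}(Z)$, and $(Z_{n+1};\{Z_I,Z_J\})$ for $H_{IJ}(Z^I)$.

If $(I,J)=(i,j)$, then $Z_I\sim p$, and given $Z_I=x$ the points $Z_J,Z_{n+1}$ are i.i.d.\ from the conditional law $q_x$ of $Z_j$. Since $\int\dtv(q_x,q)\,p(dx)=\kappa$, the law of $(Z_I,Z_J,Z_{n+1})$ is within $2\kappa$ of $p\otimes q\otimes q$. For the other order, it is within $2\kappa$ of $q\otimes p\otimes p$. Substituting these product laws in both records changes the distance by at most $4\kappa$.

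After the substitution, the laws of the two records are obtained from
\[
\mu=\tfrac12(p\otimes q\otimes q+q\otimes p\otimes p)\quad\textnormal{and}\quad
\nu=\tfrac12(p\otimes p\otimes q+q\otimes q\otimes p),
\]
respectively, by forgetting the order of the last two coordinates. Their difference is
\[
\nu-\mu=\tfrac12(p\otimes\Delta\otimes q-q\otimes\Delta\otimes p)
=\tfrac12(\Delta\otimes\Delta\otimes q-q\otimes\Delta\otimes\Delta).
\]
By \eqref{eq:tensor}, $\|\nu-\mu\|\le2\|\Delta\|^2$. The conditional distance is therefore at most $2\dtv(p,q)^2+4\kappa$. Taking expectations proves \eqref{eq:toshow}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The previous proof produced two quadratic terms. We will arrange for one of them to be a second difference of noncoverage probabilities. Those probabilities are themselves close to $\alpha$, which makes that term much smaller.

We may assume that $W\ge10$, since otherwise the claim is trivial for $C\ge11$. Put $\omega=1/W$, so that $\bw_i\le\omega\le2\tw_{n+1}$. The constants in $O(\omega)$ below are universal.

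\paragraph{Step 1: ties and the test distribution.}
Attach to every data point an independent uniform variable, which the algorithm ignores. This changes neither $M$ nor any $\eps_{ij}$. For a given fitted model, write $z\succ x$ if $z$ has a larger residual than $x$, or the same residual and a larger uniform variable. Let
\[
\beta(t)=\PP{\sum_{l=1}^n\bw_l\One{Z_l\succ Z_{n+1}}\le t},\qquad\textnormal{computed with }Z_{n+1}\sim\bar P .
\]
By \eqref{eq:quant}, coverage fails exactly when
\[
\sum_{l=1}^n\bw_l\One{R(Z)_l\ge R(Z)_{n+1}}\le t_0:=\alpha-(1-\alpha)\omega .
\]
The probability of failure is thus at most $\beta(t_0)+M$. If the residuals are almost surely distinct, it is also at least $\beta(t_0)-M$.

\paragraph{Step 2: five random indices.}
Let $I_1,\dots,I_5$ be i.i.d.\ draws from $\bw$, conditioned to be distinct, and independent of the data. They are exchangeable. Given the other four, each has the law $\bw$ conditioned to avoid those four, which is within $4\omega$ of $\bw$. By convexity, the same bound holds given any subset of the others. Hence, for $a\ne b$,
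\begin{equation}\label{eq:pairs}
\E\big[\eps_{I_aI_b}^2\ \big|\ \textnormal{any fixed subset of the other three indices}\big]\le V+8\omega .
\end{equation}

Fix $t$ with $|t-\alpha|\le6\omega$. Write $A=\{I_1,\dots,I_5\}$ and $p_a=P_{I_a}$. For data points $x,y_1,\dots,y_5$, define
\[
f(x;y_1,\dots,y_5)=\mathbb{P}\Big\{\sum_{l\in[n]\setminus A}\bw_l\One{Z_l\succ x}\le t\ \Big|\ A\Big\},
\]
where the model is fitted to $x,y_1,\dots,y_5$ and $(Z_l)_{l\in[n]\setminus A}$. The function $f$ takes values in $[0,1]$, is symmetric in $y_1,\dots,y_5$, and depends on the indices only through the set $A$. Let
\[
B(t)=\E\,f(p_1;p_1,p_2,p_3,p_4,p_5).
\]
This differs from $\beta(t)$ in two ways. Five terms, of total weight at most $5\omega$, are omitted from the sum. Also, the test point has marginal law $\E P_{I_1}$, which is within $4\omega$ of $\bar P$. Therefore
\[
B(t_0-5\omega)-4\omega\le\beta(t_0)\le B(t_0)+4\omega,
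\]
and it suffices to prove that
\begin{equation}\label{eq:Bgoal}
|B(t)-\alpha|\le V+4V^2+O(\omega).
\end{equation}

\paragraph{Step 3: counting.}
We claim that, for each $a$ and uniformly over $y_1,\dots,y_5$,
\begin{equation}\label{eq:level}
\E\big[f(p_a;y_1,\dots,y_5)\ \big|\ I_b,\ b\ne a\big]=\alpha+O(\omega).
\end{equation}
Let $G=[n]\setminus\{I_b:b\ne a\}$. When $I_a=i$, we can use $Z_i$ as the first argument of $f$. The model is then fitted to $y_1,\dots,y_5$ and $(Z_l)_{l\in G}$, whatever the value of $i$. So the left side of \eqref{eq:level} is the expectation of
\begin{equation}\label{eq:partial}
\sum_{i\in G}\bw_i\One{\textstyle\sum_{l\in G}\bw_l\One{Z_l\succ Z_i}\le t},
\end{equation}
divided by $\bw(G)\in[1-4\omega,1]$. The points in $G$ are almost surely strictly ordered. Add their weights from the top down. If $0\le t<\bw(G)$, then \eqref{eq:partial} is the first partial sum that exceeds $t$, and so lies in $(t,t+\omega]$. If $t<0$ it is $0$, and if $t\ge\bw(G)$ it is $\bw(G)$. In each case it equals $\alpha+O(\omega)$, which proves \eqref{eq:level}.

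\paragraph{Step 4: an exact identity.}
Let $a,b,c\in[5]$ be distinct, and let $\E'$ denote expectation given the other two indices. Let $q$ stand for two further arguments of $f$, each a probability measure determined by those two indices. With $\Delta=p_a-p_b$, we have
\begin{equation}\label{eq:identity}
\begin{split}
\E'f(p_c;p_a,p_b,p_c,q)={}&\E'f(p_a;p_b,p_c,p_c,q)\\
&+\tfrac12\E'f(\Delta;\Delta,p_c,p_c,q)-\tfrac12\E'f(p_c;\Delta,\Delta,p_c,q).
\end{split}
\end{equation}
To verify this, expand each $\Delta$ and use the conditional exchangeability of $I_a$ and $I_b$:
\begin{align*}
\tfrac12\E'f(\Delta;\Delta,p_c,p_c,q)&=\E'f(p_a;p_a,p_c,p_c,q)-\E'f(p_a;p_b,p_c,p_c,q),\\
\tfrac12\E'f(p_c;\Delta,\Delta,p_c,q)&=\E'f(p_c;p_a,p_a,p_c,q)-\E'f(p_c;p_a,p_b,p_c,q).
\end{align*}
The first terms on the right of these two lines are equal, as we see by exchanging $I_a$ and $I_c$. Subtracting the lines gives \eqref{eq:identity}.

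On the right of \eqref{eq:identity}, the first term is $\alpha+O(\omega)$ by \eqref{eq:level}, because its last five arguments do not involve $I_a$. Each of the other two terms is at most $V+8\omega$ in absolute value, by \eqref{eq:tensor} and \eqref{eq:pairs}.

\paragraph{Step 5: applying the identity twice.}
First take $(a,b,c)=(4,5,1)$ and $q=(\delta_y,\delta_z)$. Step~4 shows that
\[
g(y,z):=\E\big[f(p_1;p_4,p_5,p_1,y,z)\ \big|\ I_2,I_3\big]
\]
is within $2V+O(\omega)$ of $\alpha$, for all $y,z$ and all values of $I_2,I_3$. Thus $\sup g-\inf g\le4V+O(\omega)$.

Next take $(a,b,c)=(2,3,1)$ and $q=(p_4,p_5)$, and average \eqref{eq:identity} over $I_4,I_5$. The left side becomes $B(t)$. The first two terms on the right sum to within $V+O(\omega)$ of $\alpha$. For the last term, we condition on $I_2,I_3$ and use \eqref{eq:tensor}. Its absolute value is
\[
\tfrac12\big|\E\,g(p_2-p_3,\,p_2-p_3)\big|\le\E\big[\eps_{I_2I_3}^2\big]\cdot\big(4V+O(\omega)\big)\le4V^2+O(\omega).
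\]
This proves \eqref{eq:Bgoal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Let all responses be zero, and let $X_i=(G_i,U_i)$. Here $U_i$ is uniform on $[0,1]$ and, independently, the label $G_i$ equals $i$ with probability $\eps$ and $0$ otherwise. Then $\eps_{ij}=\eps$ for $i\ne j$. To generate the test point, draw $(G,U)$ from $\bar P$, and change its label to $-1$ if $G=0$ and $U<d/(1-\eps)$. This moves mass $d$ outside the support of $\bar P$, so $M=d$.

Both algorithms return $\muh(g,u)=u\One{g=0}$, except that $\muh=2$ at certain \emph{flagged} data points. At most two points will ever be flagged. Once $2\tw_{n+1}\le\alpha$, a flagged test point is not covered, by \eqref{eq:quant}.

If no point is flagged and the test feature is $(0,u)$ with $u>0$, then the total weight of the residuals at least as large as the test residual is
\[
\tw_{n+1}+\sum_{i=1}^n\tw_i\One{G_i=0,\ U_i\ge u}.
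\]
This has variance at most $\tw_{n+1}$ and tends to $(1-\eps)(1-u)$ in probability. Conditioning on a single training label does not affect the limit. Such a test point is therefore missed with probability tending to one whenever $u>u_0:=1-\alpha/(1-\eps)$. Note that $u_0>d/(1-\eps)$.

(a) Flag a point if its label is $-1$, or if its label is positive and appears twice. This algorithm is symmetric. The test point has label $-1$ with probability $d$, and has a repeated positive label with probability $\sum_j\bw_j\eps^2=\eps^2$. With probability $(1-\eps)(1-u_0)=\alpha$ it has label $0$ and $U>u_0$, and then no point is flagged. These three events are disjoint, so the probability of failure is at least $\alpha+d+\eps^2-o(1)$.

(b) Flag the point in slot $k\le n$ if its label is not in $\{0,k\}$, or if the point in slot $n+1$ has label $k$. With probability tending to one $K\le n$, so that slot $K$ holds the test point and slot $n+1$ holds $Z_K$. Given $K$, the two conditions for flagging slot $K$ are independent, with probabilities $\eps(1-\bw_K)$ and $\eps$. The test point is therefore flagged with probability $2\eps-\eps^2-o(1)$.

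With probability $(1-\eps)^2(1-u_0)-o(1)=(1-\eps)\alpha-o(1)$, both labels are zero and $U>u_0$, and then no point is flagged. In total, the probability of failure is at least $\alpha+(2-\alpha)\eps-\eps^2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

Write $r_a=r_a^{Y_{n+1}}$. By \eqref{eq:quant}, coverage fails exactly when $\#\{a\le m:r_a\ge r_1\}\le\alpha m$.

If the data are exchangeable, the sequence passed to $\alg$ has the same law for every value of the indices, so it is independent of them. The indices are exchangeable, hence so are $r_1,\dots,r_m$, and \eqref{eq:count} gives the first claim.

Now let the data be independent. Failure implies the event
\[
\mathcal{E}=\big\{\#\{a\le m-1:\ r_a\ge r_1\}\le\alpha m\big\},
\]
which does not use the residual in slot $I_m$. Consider a reference experiment in which slot $I_1$ receives $Z_{I_m}$ in place of the test point. The sequence passed to $\alg$ is then unchanged by a cyclic shift of $(I_1,\dots,I_m)$, so the law of $(r_1,\dots,r_m)$ is cyclically invariant. Since $\mathcal{E}$ implies $\#\{a\le m:r_a\ge r_1\}\le\alpha m+1$, the bound \eqref{eq:count} shows that $\mathcal{E}$ has reference probability at most $\alpha+1/m$.

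To compare the two experiments, condition on $I_1,\dots,I_{m-1}$, and put $L=I_{m-1}$ and $I=I_m$. The conditional law $v$ of $I$ is $\bw$ conditioned to avoid those $m-1$ indices, so $\dtv(v,\bw)\le mu$. Draw $J\sim v$ conditionally independently of $I$, and replace the test point by a fresh draw from $P_J$. This changes the probability of $\mathcal{E}$ by at most $M+mu$. If $I=J$, the two experiments now have the same law.

For distinct $i,j$ in the support of $v$, let $f_{ij}(x,y,z)$ be the conditional probability of $\mathcal{E}$ when slots $I_1,i,j$ hold $x,y,z$, respectively. The other slots are filled as in the method, and their contents do not involve $Z_L$, $Z_i$ or $Z_j$. Since $\mathcal{E}$ compares only the residuals in slots $I_1,\dots,I_{m-1}$, we have $f_{ji}(x,z,y)=f_{ij}(x,y,z)$.

Given $(I,J)=(i,j)$, the probability of $\mathcal{E}$ is $f_{ij}(P_j,P_L,P_j)$, and its reference probability is $f_{ij}(P_i,P_L,P_j)$. Averaging the difference over the two orders of $i$ and $j$ gives
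\[
\frac12\int f_{ij}\ d\big[(P_j-P_i)\otimes(P_L\otimes P_j-P_i\otimes P_L)\big]\le\eps_{ij}(\eps_{iL}+\eps_{jL}),
\]
by \eqref{eq:tensor}.

By exchangeability of the indices, the law of $L$ is also within $mu$ of $\bw$. Hence the law of $(L,I,J)$ is within $3mu$ of $\bw^{\otimes3}$. The function $\eps_{IJ}(\eps_{IL}+\eps_{JL})$ takes values in $[0,2]$, and its mean under $\bw^{\otimes3}$ is at most $2V$ by the Cauchy--Schwarz inequality. Its actual mean is thus at most $2V+6mu$. Altogether, the probability of failure is at most
\[
(\alpha+1/m)+(M+mu)+(2V+6mu),
\]
as claimed. \qed

\section{Discussion}

For independent data and symmetric algorithms, the coverage of weighted full conformal prediction depends to first order on a single distance, from the test distribution to the weighted mixture of the training distributions. Heterogeneity among the training points has a cost that need not vanish with the sample size, but this cost is quadratic, and its leading constant is one. This suggests choosing weights that balance the training points around the test point, in addition to favoring nearby points. Balance is not always possible. When forecasting under a monotone trend, $M$ remains of first order, and the improvement is only in the constant.

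Two questions remain open. We do not know whether the term $4V^2$ in Theorem~\ref{thm:sharp} can be removed. We also make no claim that the constant or the remainder in Theorem~\ref{thm:chain} is optimal, and it would be useful to have a second-order guarantee for nonsymmetric algorithms that calibrates on a larger share of the data.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{abb}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem[Barber et~al.(2023)]{bcrt}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 51(2):816--845, 2023.

\bibitem[Barber and Pananjady(2026)]{bp}
R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? In \emph{Algorithmic Learning Theory}, 2026.

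\bibitem[Barber and Tibshirani(2025)]{bt}
R.~F. Barber and R.~J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

\bibitem[Bhattacharyya and Barber(2024)]{bb}
A.~Bhattacharyya and R.~F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

\bibitem[Cheng et~al.(2026)]{clb}
C.~Cheng, R.~Liang, and R.~F. Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.

\bibitem[Ehm(1991)]{ehm}
W.~Ehm. Binomial approximation to the Poisson binomial distribution. \emph{Statistics \& Probability Letters}, 11(1):7--16, 1991.

\bibitem[Han and Niles-Weed(2024)]{hnw}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[Harrison(2012)]{harrison}
M.~T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99(1):57--69, 2012.

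\bibitem[Liang et~al.(2026)]{lrc}
J.~Liang, Z.~Ren, and Y.~Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

\bibitem[Lu et~al.(2023)]{lu}
C.~Lu, Y.~Yu, S.~P. Karimireddy, M.~I. Jordan, and R.~Raskar. Federated conformal predictors for distributed uncertainty quantification. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Oliveira et~al.(2024)]{oliveira}
R.~I. Oliveira, P.~Orenstein, T.~Ramos, and J.~V. Romano. Split conformal prediction and non-exchangeable data. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Prinster et~al.(2024)]{prinster}
D.~Prinster, S.~Stanton, A.~Liu, and S.~Saria. Conformal validity guarantees exist for any data distribution (and how to find them). In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Ramdas et~al.(2023)]{rbct}
A.~Ramdas, R.~F. Barber, E.~J. Cand\`es, and R.~J. Tibshirani. Permutation tests using arbitrary permutation distributions. \emph{Sankhya A}, 85:1156--1177, 2023.

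\bibitem[Roos(2010)]{roos}
B.~Roos. Closeness of convolutions of probability measures. \emph{Bernoulli}, 16(1):23--50, 2010.

\bibitem[Stein(1986)]{stein}
C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Tibshirani et~al.(2019)]{tbcr}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}
\end{document}
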